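# When the spike changes sign: overparameterization and the divergence of linear Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model with more parameters than state-action pairs can represent every value function, so it is tempting to treat it as a lookup table. With random features and a fixed, well-connected policy, the slowest mode of Temporal Difference (TD) learning is indeed a small positive eigenvalue, the *spike*. We ask whether a policy that depends on the features can make the spike negative. For Gaussian features we give the exact probability of this event, for every communicating environment and every sampling distribution. The threshold lies at $1+g^2$ parameters per pair, where $g$ measures how well an agent can exploit rewards made of pure noise. We then show that one negative spike makes Q-learning diverge at long horizons, for every non-zero non-negative reward. In the rank-one model, this threshold is exact for Q-learning. On the four rooms domain with $n$ pairs, Q-learning still diverges with almost $n\log n$ parameters, as soon as the horizon exceeds the width of a room.

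## 1 Introduction

A common rule of thumb holds that the troubles of function approximation disappear once the model is large enough. In reinforcement learning the argument is appealing. With more parameters $p$ than state-action pairs $n$, the optimal Q-function is representable and is the only fixed point of Q-learning. In a lookup table, that algorithm converges (Watkins & Dayan, 1992).

Thomas (2022) made this intuition quantitative for policy evaluation. He took random features, uniform sampling and a well-connected Markov chain, and let $p/n\to\rho\ge1/\gamma^2$, where $\gamma$ is the discount factor. The smallest non-zero eigenvalue of the TD operator then leaves the Marchenko-Pastur bulk and converges to the spike

$$\lambda^{\rm spiked}=(1-\gamma)(\rho-1/\gamma)>0. \tag{1}$$

He observed that (1) remains accurate on the four rooms domain, and noted that for large $\rho$ the conditioning of TD is comparable to that of a table. Brellmann et al. (2024) later treated on-policy least-squares TD on general chains. In both works the policy is fixed before the features are drawn. In control, however, the policy is computed from the features. This suggests our question: *can some policy make the spike negative, and does Q-learning notice?*

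Q-learning with function approximation is known to be fragile. Fitted value iteration was seen to diverge on gridworlds by Boyan & Moore (1995), and Thrun & Schwartz (1993) showed that a maximum over actions turns independent errors into a positive bias. The published divergence proofs that we know of use features built for the purpose (Baird, 1995; Tsitsiklis & Van Roy, 1997; Mehta & Meyn, 2026). Baird's example is overparameterized, and target networks repair it (Che et al., 2024; see also Xiao et al., 2022). In the other direction, there are sufficient conditions for stability (Melo et al., 2008; Achiam et al., 2019; Lim & Lee, 2025) and a description of the algorithm as a switched system (Lee & Lim, 2026). These works do not say how many *typical* features a given environment requires.

Our contributions are the following. **1)** We compute the spike of any fully supported policy, for any features of rank $n$, to first order in $1-\gamma$. **2)** We give an exact finite-size formula for the probability that some policy has a negative spike. It yields the threshold $p/n=1+g^2$, and no environment has a lower threshold than the rank-one model. **3)** We show that one negative spike forces Q-learning to diverge for $\gamma$ close to 1, even if the algorithm never selects that policy. **4)** On gridworlds we make the horizon explicit, and find that no fixed ratio $p/n$ suffices for all sizes and horizons. **5)** We prove a matching convergence result in the rank-one model. All proofs are in the appendix.

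## 2 Background

### 2.1 Value estimation and control

**Environment:** We consider a Markov Decision Process (MDP) with $S$ states, $A\ge2$ actions and $n=SA$ pairs. Its transition matrix is $\mathbf P\in\mathbb R^{n\times S}$, its reward is $\mathbf r\in\mathbb R^n$, and its horizon is $H=1/(1-\gamma)$. We write $(\mathbf B\mathbf v)(s,a)=\mathbf v(s)$ and $(\mathbf M\mathbf q)(s)=\max_a\mathbf q(s,a)$. The Euclidean norm is $|\cdot|$, and inequalities between vectors are entrywise.

A policy $\pi$ is *positive* if all $\pi(a|s)>0$. We assume throughout that the MDP is communicating. The pair-to-pair matrix $\mathbf P^\pi$ of a positive policy is then irreducible, with stationary distribution $\mathbf d_\pi>0$. These distributions are exactly the positive points of the polytope

$$\mathcal O=\{\mathbf d\ge0:\ \mathbf 1^\top\mathbf d=1,\ \mathbf B^\top\mathbf d=\mathbf P^\top\mathbf d\},$$

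so they are dense in it. Every stationary distribution of every policy lies in $\mathcal O$.

**Linear function approximation:** The feature matrix $\Phi\in\mathbb R^{n\times p}$ has rank $n$, and $\rho=p/n\ge1$. The sampling distribution is a fixed diagonal matrix $\Xi$ with positive entries summing to 1. The TD operator of $\pi$ is $\Phi^\top\Xi(\mathbf I-\gamma\mathbf P^\pi)\Phi$. The expected Q-learning update, with deterministic step sizes $\eta_t>0$, is

$$\theta_{t+1}=\theta_t+\eta_tF(\theta_t),\qquad F(\theta)=\Phi^\top\Xi\big(\mathbf r+\gamma\mathbf P\mathbf M(\Phi\theta)-\Phi\theta\big). \tag{2}$$

### 2.2 Gaussian matrices

We call $\Phi$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$, and write "w.h.p." for "with probability tending to 1". Let $m_k$ be the expected maximum of $k$ independent standard normal variables, so that $m_k\sim\sqrt{2\log k}$.

**Standard estimates:** We use four facts.

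- **(F1)** With probability at least $1-2e^{-t^2/2}$, all $n$ singular values of a Gaussian $\Phi$ are within $\sqrt n+t$ of $\sqrt p$ (Davidson & Szarek, 2001).
- **(F2)** A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2)}$ (Boucheron et al., 2013).
- **(F3)** Any subset of an ellipsoid $\{\mathbf R\mathbf u:|\mathbf u|\le1\}$ contains an $\varepsilon$-net of itself with at most $\exp(C\|\mathbf R\|_F^2/\varepsilon^2)$ points. This follows from Sudakov's inequality (Vershynin, 2018).
- **(F4)** A linear combination of independent log-concave real variables is log-concave. Such a variable is at least its mean with probability at least $1/e$ (Lovász & Vempala, 2007).

**Inverse Wishart matrices:** The next lemma is a form of classical results (Muirhead, 1982, Section 3.2).

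**Lemma 2.1.** *Let $\Phi$ be Gaussian and let $\mathbf q\neq0$ be fixed. Then*

$$(\Phi\Phi^\top)^{-1}\mathbf q\ \overset{d}{=}\ \frac1X\Big(\mathbf q-\frac{|\mathbf q|}{\sqrt Y}\,\mathbf z^\perp\Big),$$

*where $X\sim\chi^2_{p-n+1}$, $Y\sim\chi^2_{p-n+2}$ and $\mathbf z\sim\mathcal N(0,\mathbf I_n)$ are independent, and $\mathbf z^\perp$ is the projection of $\mathbf z$ on $\mathbf q^\perp$.*

### 2.3 Two families of graphs

**The rank-one model:** Here $\mathbf P(s'|s,a)=1/S$. Every policy has $\mathbf P^\pi=\mathbf 1\mathbf d_\pi^\top$, which is the limiting form of Thomas's well-connected graphs.

**Mazes:** A *maze* is a communicating deterministic MDP whose pairs are matched into $n/2$ *couples*. Each couple consists either of two opposite moves $s\to s'$ and $s'\to s$, or of two moves that stay in place, possibly at different states. Any finite connected set of grid cells is a maze, with the four compass moves and with moves into a wall staying in place.

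In a maze $\mathbf B^\top\mathbf P$ is symmetric and $\mathbf P^\top\mathbf P=\mathbf B^\top\mathbf B=A\,\mathbf I$. With $\nabla=\mathbf P-\mathbf B$, the normalized Laplacian is therefore

$$\mathbf L=\mathbf I-\tfrac1A\mathbf B^\top\mathbf P=\tfrac1{2A}\nabla^\top\nabla .$$

Its spectrum lies in $[0,2]$.

## 3 Sign of the spike: from one policy to all policies

### 3.1 The spike of an arbitrary policy

Set

$$\mathbf K=\Phi\Phi^\top\Xi,\qquad \boldsymbol\tau=\mathbf K^{-1}\mathbf 1 .$$

The matrix $\mathbf K$ converts TD errors into changes of the Q-function. Thus $\boldsymbol\tau$ is the TD error that raises all values at the same speed.

**Proposition 3.1** (Spike formula). *Fix $\Phi$ and a positive policy with $\mathbf d_\pi^\top\boldsymbol\tau\ne0$. As $\gamma\to1$, exactly one of the $n$ non-zero eigenvalues of the TD operator tends to 0. It is real, and*

$$\boxed{\lambda_\gamma^\pi=\frac{1-\gamma}{\mathbf d_\pi^\top\boldsymbol\tau}+O\big((1-\gamma)^2\big)} \tag{3}$$

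*Moreover, there are real vectors $\mathbf y_\gamma\to\mathbf d_\pi$ with $\mathbf y_\gamma^\top(\mathbf I-\gamma\mathbf P^\pi)\mathbf K=\lambda_\gamma^\pi\mathbf y_\gamma^\top$.*

Take Gaussian features, uniform sampling, a fixed $\rho>1$, and a policy independent of $\Phi$ with $|\mathbf d_\pi|\to0$. Lemma 2.1 gives $\mathbf d_\pi^\top\boldsymbol\tau\to1/(\rho-1)$, so (3) agrees with (1) to first order. The individual entries of $\boldsymbol\tau$, however, fluctuate by a relative amount $1/\sqrt{\rho-1}$, which does not vanish as $n$ grows. A policy that depends on $\Phi$ can seek out the negative ones.

**Definition 1.** *The features have a* negative spike *if $\mathbf d_\pi^\top\boldsymbol\tau<0$ for some positive policy, or equivalently if $\min_{\mathbf d\in\mathcal O}\mathbf d^\top\boldsymbol\tau<0$.*

This can be tested with one linear program. A lookup table has $\boldsymbol\tau=\Xi^{-1}\mathbf 1>0$, so it never has a negative spike. Adding a constant feature never removes one, because by the Sherman-Morrison formula it only multiplies $\boldsymbol\tau$ by a positive number.

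### 3.2 The probability of a negative spike

Let $\mathcal O_\Xi=\{\Xi^{-1}\mathbf d/(\mathbf 1^\top\Xi^{-1}\mathbf d):\mathbf d\in\mathcal O\}$. For $\mathbf z\sim\mathcal N(0,\mathbf I_n)$, define

$$G(\mathbf z)=\max_{\nu\in\mathcal O_\Xi}\nu^\top\mathbf z,\qquad g=\mathbb E\,G(\mathbf z),\qquad \sigma=\max_{\nu\in\mathcal O_\Xi}|\nu|\le1 .$$

Under uniform sampling, $G(\mathbf z)$ is the optimal average reward of the MDP when its rewards are replaced by $\mathbf z$. We call $g$ the *noise gain*.

**Proposition 3.2** (Exact law and threshold). *Let $\Phi$ be Gaussian. For every MDP, every $\Xi$ and every $p\ge n$,*

$$\boxed{\mathbb P(\text{negative spike})=\mathbb P\Big(G(\mathbf z)-\bar z>\sqrt{Y/n}\Big)} \tag{4}$$

*where $\bar z$ is the mean of the entries of $\mathbf z$, and $Y\sim\chi^2_{p-n+2}$ is independent of $\mathbf z$. The noise gain always satisfies $m_A\le g\le m_n$. Along any sequence of problems with $n\to\infty$:*

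1. *Suppose $\sigma/g\to0$. The probability tends to 1 if $\limsup(\rho-1)/g^2<1$, and to 0 if $\liminf(\rho-1)/g^2>1$.*
2. *With no assumption on $\sigma$, the probability is at least $1/e-o(1)$ if $\limsup(\rho-1)/m_A^2<1$.*

The threshold $\rho=1+g^2$ is therefore sharp whenever $\sigma\to0$ or $g\to\infty$. No environment and no fixed sampling distribution can bring it below $1+m_A^2$.

A related event appears in classification. Ardeshir et al. (2021) showed that all Gaussian training points become support vectors at $p=2n\log n$. This amounts to all entries of $(\Phi\Phi^\top)^{-1}\mathbf 1$ being positive, and corresponds to replacing $\mathcal O_\Xi$ by the whole simplex. In an MDP, the dynamics decide which averages of these entries matter.

## 4 Optimizing with Q-learning

### 4.1 One negative spike is enough

A policy with a negative spike is unrelated to the reward, so one might hope that Q-learning avoids it. We show that it cannot, in the following sense.

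**Definition 2.** *Q-learning* runs away *at rate $\alpha>0$ if there are $\ell\in\mathbb R^p$ and $b>0$ such that*

$$\ell^\top F(\theta)\ge\alpha(\ell^\top\theta+b)\qquad\text{for all }\theta\in\mathbb R^p. \tag{5}$$

By induction, (5) implies that the iterates (2) satisfy

$$\ell^\top\theta_t+b\ \ge\ (\ell^\top\theta_0+b)\prod_{k<t}(1+\alpha\eta_k).$$

Hence $|\theta_t|\to\infty$ for **every** step size sequence with $\sum_t\eta_t=\infty$, from every $\theta_0$ in an open half-space containing the origin. The values $\Phi\theta_t$ diverge too, because $\theta_t-\theta_0$ lies in the row space of $\Phi$. The same argument applies to the flow $\dot\theta=F(\theta)$. It also applies to $\mathbb E\,\theta_t$ for stochastic Q-learning with independent samples from $\Xi$.

**Proposition 4.1** (Divergence). *Suppose that $\Phi$, random or not, has a negative spike. Then there is $\gamma_0<1$ such that Q-learning runs away for every $\gamma\in(\gamma_0,1)$ and every reward $\mathbf r\ge0$, $\mathbf r\ne0$. For all other rewards, (5) holds with some real $b$, so Q-learning still diverges from a half-space of initial points.*

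The proof bounds the maximum from below by a fixed policy, as in the comparison systems of Lee & He (2020). In a table, the dynamics preserve this inequality. Here $\mathbf K$ can have entries of both signs, and they need not. The inequality survives along the left eigenvector of the spike, which is positive because it is close to $\mathbf d_\pi$.

Together, Propositions 3.2 and 4.1 apply to every large communicating MDP and every $\Xi$. For fixed $A$ and fixed $\rho\in[1,1+m_A^2)$, Q-learning with Gaussian features diverges at all sufficiently long horizons with probability at least $1/e-o(1)$.

### 4.2 Explicit horizons

In Proposition 4.1, $\gamma_0$ depends on $n$ and $\Phi$, and could be too close to 1 to matter. We now remove this dependence for mazes. Perturbation theory no longer applies, because many eigenvalues may be as small as the spike. We instead relax the maximum to an inequality, as in the linear programming approach to MDPs (Manne, 1960).

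**Lemma 4.1.** *Let $\alpha>0$. Q-learning runs away at rate $\alpha$ if the following system has no solution $(\theta,\mathbf v)$:*

$$\mathbf B\mathbf v\ge\Phi\theta,\qquad \Phi^\top\Xi(\mathbf r+\gamma\mathbf P\mathbf v-\Phi\theta)=\alpha\theta. \tag{6}$$

Define the *effective size* of a maze at horizon $H$ by

$$N=\frac{S}{\operatorname{tr}\big[(\mathbf I+H^2\mathbf L)^{-1}\big]} .$$

It increases to $S$ as $H\to\infty$.

**Proposition 4.2** (Divergence on mazes). *Fix $\delta\in(0,1)$. Consider any sequence of mazes and discount factors with $N\to\infty$, with uniform sampling and Gaussian features. Suppose that*

$$\boxed{1+\delta\ \le\ p/n\ \le\ (1-\delta)\log N} \tag{7}$$

*Then w.h.p. Q-learning runs away at rate $(1-\gamma)\log^2N$, simultaneously for all rewards $\mathbf r\ge0$, $\mathbf r\ne0$.*

**Lemma 4.2.** *Every maze satisfies $\min(H,S)/(8A)\le N\le\min(3H^2,S)$.*

Thus, for fixed $A$ and any fixed $\rho>1$, Q-learning diverges with probability close to 1 on every maze once $H$ and $S$ exceed a constant. No relation between $H$ and $S$ is needed. The sampling is not adversarial: in a maze, the uniform distribution is stationary for the agent that explores at random.

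### 4.3 A converse in the rank-one model

**Proposition 4.3** (Convergence). *Consider the rank-one model with $A$ fixed, uniform sampling and Gaussian features. Let $n\to\infty$, and let $p/n$ converge to a finite limit larger than $1+m_A^2$. Then w.h.p., simultaneously for all $\gamma\in[0,1)$, all rewards and all initial points, the flow $\dot\theta=F(\theta)$ satisfies $\Phi\theta_t\to\mathbf q^*$, the optimal Q-function.*

We do not claim such a converse for general MDPs. Above $1+g^2$ the spikes are positive, but other modes may be unstable.

## 5 Examples

We evaluate the results analytically on the two kinds of environment compared by Thomas (2022), both with uniform sampling.

**The rank-one model:** Here $\mathcal O$ consists of the distributions with uniform state marginal. Hence $G(\mathbf z)=\frac1S\sum_s(\mathbf M\mathbf z)(s)$, $g=m_A$ and $\sigma=S^{-1/2}$. By Propositions 3.2, 4.1 and 4.3, the ratio $1+m_A^2$ is the exact threshold for the Q-learning flow to converge at all discount factors. It equals $1+1/\pi\approx1.32$ for two actions and about $2.06$ for four.

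**Four rooms:** Take four $k\times k$ rooms joined by four doorway cells (Sutton et al., 1999), with deterministic compass moves.

**Proposition 5.1.** *On this domain $g^2\sim\log n$ as $k\to\infty$. If also $H\to\infty$, then $\log N\sim\log\min(H^2,n)$.*

Negative spikes therefore disappear at $p\sim n\log n$. Once $H\ge k$, Proposition 4.2 reaches this threshold with the same constant: Q-learning diverges w.h.p. whenever

$$(1+\delta)\,n\le p\le(1-\delta)\,n\log n .$$

The two environments have nearly the same spike for a fixed, well-spread policy, yet their thresholds differ by an unbounded factor. In the rank-one model an agent can only choose the best of $A$ noise terms in each state. In a maze it can walk to the best of $n/2$ couples and stay there.

## 6 Conclusion

We studied the sign of the TD spike when the policy may depend on the features. The sign is decided by an average-reward control problem, its law is explicit for Gaussian features, and a negative sign forces Q-learning to diverge at long horizons. For control, a large constant ratio $p/n$ does not make a random linear model behave like a table.

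Several questions remain open: (i) whether $n\log n$ parameters, up to a constant, keep Q-learning bounded on mazes, (ii) whether Proposition 4.2 has an analogue for general stochastic transitions, and (iii) what changes for non-Gaussian features, or when the sampling follows the greedy policy.

## References

- Achiam, Knight & Abbeel (2019). Towards characterizing divergence in deep Q-learning. arXiv:1903.08894.
- Ardeshir, Sanford & Hsu (2021). Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*.
- Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Boucheron, Lugosi & Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Boyan & Moore (1995). Generalization in reinforcement learning: safely approximating the value function. *NeurIPS*.
- Brellmann, Berthier, Filliat & Frehse (2024). On double descent in reinforcement learning with LSTD and random features. *ICLR*.
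- Che et al. (2024). Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*.
- Davidson & Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Kato (1966). *Perturbation Theory for Linear Operators*. Springer.
- Lee & He (2020). A unified switching system perspective and convergence analysis of Q-learning algorithms. *NeurIPS*.
- Lee & Lim (2026). A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
- Lim & Lee (2025). Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865.
- Lovász & Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Manne (1960). Linear programming and sequential decisions. *Management Science*.
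- Mehta & Meyn (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- Melo, Meyn & Ribeiro (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Sutton, Precup & Singh (1999). Between MDPs and semi-MDPs. *Artificial Intelligence*.
- Thomas (2022). On the role of overparameterization in off-policy Temporal Difference learning with linear function approximation. *NeurIPS*.
- Thrun & Schwartz (1993). Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*.
- Tsitsiklis & Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Watkins & Dayan (1992). Q-learning. *Machine Learning*.
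- Xiao et al. (2022). Understanding and leveraging overparameterization in recursive value estimation. *ICLR*.
- Zames (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automatic Control*.

# A Appendix: Proofs

## A.1 Inverse Wishart matrices

*Proof of Lemma 2.1.* By scaling and rotation invariance, take $\mathbf q=\mathbf e_1$. Let $\phi^\top$ be the first row of $\Phi$, let $\Psi$ hold the other rows, and set $\mathbf W=\Psi\Psi^\top$. Block inversion gives

$$(\Phi\Phi^\top)^{-1}\mathbf e_1=\frac{(1,-\beta)}X,\qquad \beta=\mathbf W^{-1}\Psi\phi,\qquad X=|\phi-\Psi^\top\beta|^2 .$$

Given $\Psi$, the variables $\beta\sim\mathcal N(0,\mathbf W^{-1})$ and $X\sim\chi^2_{p-n+1}$ depend on orthogonal components of $\phi$. So $X$ is independent of $(\Psi,\beta)$.

The law of $\beta$ is rotation invariant, and $|\beta|^2\overset d=\mathbf w^\top\mathbf W^{-1}\mathbf w$ for an independent $\mathbf w\sim\mathcal N(0,\mathbf I_{n-1})$. Apply the formula for the first coordinate to $\Psi$, in the direction of $\mathbf w$. It gives $\mathbf w^\top\mathbf W^{-1}\mathbf w=|\mathbf w|^2/Y$, with $Y\sim\chi^2_{p-n+2}$ independent of $\mathbf w$. A rotation invariant law is determined by the law of the norm, so $\beta\overset d=\mathbf w/\sqrt Y$. $\square$

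## A.2 The spike

*Proof of Proposition 3.1.* For $\gamma<1$, the non-zero eigenvalues of the TD operator are the eigenvalues of the invertible matrix

$$\mathbf D_\gamma=(\mathbf I-\gamma\mathbf P^\pi)\mathbf K=\mathbf D_1+(1-\gamma)\mathbf P^\pi\mathbf K .$$

Since $\mathbf P^\pi$ is irreducible, the right kernel of $\mathbf D_1$ is spanned by $\boldsymbol\tau$ and its left kernel by $\mathbf d_\pi$. A solution of $\mathbf D_1\mathbf x=\boldsymbol\tau$ would give $\mathbf d_\pi^\top\boldsymbol\tau=0$, so the eigenvalue 0 is algebraically simple.

A simple real eigenvalue and its eigenvectors continue analytically, and remain real, under a real perturbation (Kato, 1966, Chapter II). The derivative of the eigenvalue with respect to $1-\gamma$ is

$$\frac{\mathbf d_\pi^\top\mathbf P^\pi\mathbf K\boldsymbol\tau}{\mathbf d_\pi^\top\boldsymbol\tau}=\frac1{\mathbf d_\pi^\top\boldsymbol\tau}.\qquad\square$$

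*Proof of Proposition 3.2.* We have $\mathbf d^\top\boldsymbol\tau=(\Xi^{-1}\mathbf d)^\top(\Phi\Phi^\top)^{-1}\mathbf 1$. So there is a negative spike exactly when $\nu^\top(\Phi\Phi^\top)^{-1}\mathbf 1<0$ for some $\nu\in\mathcal O_\Xi$. By Lemma 2.1, these quantities are jointly distributed as

$$X^{-1}\big(1-\sqrt{n/Y}\,(\nu^\top\mathbf z-\bar z)\big).$$

This proves (4).

Since $\mathcal O_\Xi$ lies in the simplex, $g\le m_n$. For the lower bound, fix one stationary distribution for each deterministic policy $\pi$. The corresponding point $\nu^\pi\in\mathcal O_\Xi$ is supported on the pairs $(s,\pi(s))$. With $\pi_{\mathbf z}(s)=\arg\max_a\mathbf z(s,a)$, we get

$$G(\mathbf z)\ \ge\ \sum_s\nu^{\pi_{\mathbf z}}(s,\pi_{\mathbf z}(s))\,(\mathbf M\mathbf z)(s). \tag{8}$$

By symmetry among the actions at each state, $\pi_{\mathbf z}$ is independent of $\mathbf M\mathbf z$. Given $\pi_{\mathbf z}$, the right side of (8) is thus a fixed convex combination of independent variables of mean $m_A$. Hence $g\ge m_A$.

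The density of each of these variables is proportional to the normal density times a power of the normal distribution function, so it is log-concave. By (F4), $\mathbb P(G\ge m_A)\ge1/e$.

Finally, (F2) gives

$$G=g+O_{\mathbb P}(\sigma),\qquad \bar z=O_{\mathbb P}(n^{-1/2}),\qquad\sqrt{Y/n}=\sqrt{\rho-1}+O_{\mathbb P}(n^{-1/2}).$$

As $g\ge m_A\ge m_2>0$, both asymptotic claims follow from (4). $\square$

## A.3 Certificates of divergence

*Proof of Proposition 4.1.* Choose a positive policy with $\mathbf d_\pi^\top\boldsymbol\tau<0$. By Proposition 3.1, for $\gamma$ close to 1 we have $\alpha:=-\lambda^\pi_\gamma>0$, $\mathbf y:=\mathbf y_\gamma>0$ and

$$\mathbf y^\top(\gamma\mathbf P^\pi-\mathbf I)=\alpha\,\mathbf y^\top\mathbf K^{-1}.$$

None of this involves $\mathbf r$. Define $\ell^\top=\mathbf y^\top\mathbf K^{-1}\Phi$ and write $\mathbf q=\Phi\theta$. Since $\mathbf P\mathbf M\mathbf q\ge\mathbf P^\pi\mathbf q$ and $\mathbf y>0$,

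$$\ell^\top F(\theta)=\mathbf y^\top(\mathbf r+\gamma\mathbf P\mathbf M\mathbf q-\mathbf q)\ \ge\ \mathbf y^\top\mathbf r+\mathbf y^\top(\gamma\mathbf P^\pi-\mathbf I)\mathbf q=\mathbf y^\top\mathbf r+\alpha\,\ell^\top\theta .$$

This is (5) with $b=\mathbf y^\top\mathbf r/\alpha$, which is positive if $\mathbf r\ge0$ and $\mathbf r\neq0$. $\square$

*Proof of Lemma 4.1.* The set

$$\{\Phi^\top\Xi(\mathbf r+\gamma\mathbf P\mathbf v-\Phi\theta)-\alpha\theta:\ \mathbf B\mathbf v\ge\Phi\theta\}$$

is an affine image of a polyhedral cone, so it is closed and convex. By assumption it does not contain 0. Some linear form $\ell$ is therefore at least $\alpha b$ on it, for some $b>0$. Taking $\mathbf v=\mathbf M(\Phi\theta)$ gives (5). $\square$

## A.4 Mazes

*Proof of Lemma 4.2.* The matrix $(\mathbf I+H^2\mathbf L)^{-1}$ has an eigenvalue equal to 1, and all its eigenvalues are at least $1/(3H^2)$. This gives the upper bound.

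The reciprocal of its diagonal entry at $s$ is the minimum of $|\mathbf v|^2+H^2\mathbf v^\top\mathbf L\mathbf v$ subject to $\mathbf v(s)=1$. Let $j=\lceil H\rceil\le2H$. If $\mathbf v\ge1/2$ on the ball of radius $j$ around $s$, then $|\mathbf v|^2\ge\min(H,S)/4$. Otherwise $\mathbf v$ drops by $1/2$ along a simple path of length at most $j$, and Cauchy-Schwarz gives $\mathbf v^\top\mathbf L\mathbf v\ge1/(4Aj)$. In both cases the objective is at least $\min(H,S)/(8A)$. Summing the diagonal entries gives the lower bound. $\square$

*Proof of Proposition 4.2.* The constants $c,C>0$ depend only on $\delta$, and inequalities are meant for large $N$. Put

$$\Lambda=\log N,\qquad\alpha=\Lambda^2/H,\qquad\mathbf T=\mathbf K^{-1}+\Lambda^{-2}\mathbf I .$$

Here $\mathbf K=\Phi\Phi^\top/n$, so $\mathbf T$ is symmetric and positive definite. By Lemma 4.2, $n\ge2N$ and $H^2\ge N/3$, so $\gamma\ge1/2$ and $\alpha\le1$. By (F1), w.h.p. $\|\mathbf T\|_{\rm op}\le C$.

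Let $\mathbf J$ be the orthogonal projection that averages a vector over each couple. By the definition of a maze, $\mathbf J\nabla=0$.

We show that w.h.p. (6) has no solution for any $\mathbf r\ge0$, $\mathbf r\neq0$. Lemma 4.1 then concludes.

**Step 1: a solution lies in a thin ellipsoid.** Let $(\theta,\mathbf v)$ solve (6), and let $\mathbf q=\Phi\theta$. Multiplying the equation by $\mathbf K^{-1}\Phi$ gives $\mathbf r+\gamma\mathbf P\mathbf v-\mathbf q=\alpha\mathbf K^{-1}\mathbf q$. Since $1-\gamma=\alpha\Lambda^{-2}$, this reads

$$\alpha\mathbf T\mathbf q=\mathbf w+\gamma\nabla\mathbf v,\qquad\text{where }\ \mathbf w=\mathbf r+\gamma(\mathbf B\mathbf v-\mathbf q)\ge0 .$$

Applying $\mathbf J$ yields

$$\alpha\,\mathbf J\mathbf T\mathbf q=\mathbf J\mathbf w\ge0 . \tag{9}$$

As $\mathbf w\ge0$, we have $|\mathbf w|\le\sqrt2\,|\mathbf J\mathbf w|\le C\alpha|\mathbf q|$. Both terms of $\mathbf w$ are non-negative, and $\gamma\nabla\mathbf v=\alpha\mathbf T\mathbf q-\mathbf w$. Therefore

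$$|\mathbf r|+|\mathbf B\mathbf v-\mathbf q|+|\nabla\mathbf v|\le C\alpha|\mathbf q| .$$

In particular $\mathbf q\ne0$. Rescale $(\mathbf q,\mathbf v,\mathbf r)$ so that $|\mathbf q|=1$. Then

$$A\,\mathbf v^\top(\mathbf I+H^2\mathbf L)\mathbf v=|\mathbf B\mathbf v|^2+\tfrac12H^2|\nabla\mathbf v|^2\le C\Lambda^4,\qquad H\,|\mathbf q-\mathbf B\mathbf v|\le C\Lambda^2 .$$

So $\mathbf q=\mathbf B\mathbf v+(\mathbf q-\mathbf B\mathbf v)$ lies in the ellipsoid $\mathcal E=\{\mathbf R\mathbf u:|\mathbf u|\le1\}$, where $\mathbf R$ is the block matrix

$$\mathbf R=C\Lambda^2\Big[\,A^{-1/2}\mathbf B(\mathbf I+H^2\mathbf L)^{-1/2}\ \ \Big|\ \ H^{-1}\mathbf I_n\Big].$$

This matrix depends on neither $\Phi$ nor $\mathbf r$, and

$$\|\mathbf R\|_F^2=C^2\Lambda^4\Big(\frac SN+\frac n{H^2}\Big)\le\frac{C'\Lambda^4n}N . \tag{10}$$

It remains to show that w.h.p. no unit vector $\mathbf q\in\mathcal E$ satisfies $\mathbf J\mathbf T\mathbf q\ge0$.

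**Step 2: a lower bound in $\ell_1$ norm.** We claim that w.h.p.

$$|\mathbf J\mathbf T\mathbf q|_1\ge\Lambda^{-2}\sqrt n\qquad\text{for all unit vectors }\mathbf q\in\mathcal E. \tag{11}$$

For a fixed unit vector $\mathbf q$, Lemma 2.1 gives

$$\mathbf T\mathbf q\overset d=\frac n{X\sqrt Y}\,(a\mathbf q-\mathbf z^\perp),$$

where the scalar $a$ depends only on $(X,Y)$. Given $(X,Y)$, the function $\mathbf z\mapsto|\mathbf J(a\mathbf q-\mathbf z^\perp)|_1$ is $\sqrt n$-Lipschitz. By symmetry and convexity, its mean is at least

$$\mathbb E|\mathbf J\mathbf z^\perp|_1\ge\mathbb E|\mathbf J\mathbf z|_1-\sqrt n=n/\sqrt\pi-\sqrt n .$$

By (F2), with probability at least $1-Ce^{-cn}$ this function exceeds $n/4$ and $X,Y\le2p$. On that event,

$$|\mathbf J\mathbf T\mathbf q|_1\ge c\rho^{-3/2}\sqrt n\ge c\Lambda^{-3/2}\sqrt n .$$

By (F3) and (10), the unit vectors of $\mathcal E$ have a $\Lambda^{-2}$-net with at most $\exp(C\Lambda^8n/N)=e^{o(n)}$ points. The last bound therefore holds w.h.p. on the whole net. When $\|\mathbf T\|_{\rm op}\le C$, the map $\mathbf q\mapsto|\mathbf J\mathbf T\mathbf q|_1$ is $C\sqrt n$-Lipschitz. Since $c\Lambda^{-3/2}-C\Lambda^{-2}\ge\Lambda^{-2}$, the claim (11) follows.

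**Step 3: a test vector built from the negative couples.** Let $\mathbf x=\mathbf J\mathbf T\mathbf 1$ and $\mathbf x_-=\max(-\mathbf x,0)$. Note that $\mathbf 1^\top\mathbf x=\mathbf 1^\top\mathbf T\mathbf 1>0$. If $\mathbf x_-\ne0$, define

$$\mu=\mathbf 1+\frac{\mathbf 1^\top\mathbf x}{|\mathbf x_-|^2}\,\mathbf x_-,\qquad\mathbf y=\mathbf T\mu .$$

Then $\mu\ge\mathbf 1$, $\mathbf J\mu=\mu$ and $\mathbf 1^\top\mathbf y=\mu^\top\mathbf x=0$.

To bound $|\mu|$, apply Lemma 2.1 to the vector $\mathbf 1$. Up to a positive random factor, $\mathbf x$ is distributed as

$$(u+\bar z)\mathbf 1-\mathbf J\mathbf z,\qquad u=\sqrt{Y/n}\,\Big(1+\frac X{n\Lambda^2}\Big)=\sqrt{\rho-1}+o_{\mathbb P}(1).$$

The entries of this vector sum to $nu$. By (7), w.h.p.

$$u+|\bar z|+1\le u_*:=\sqrt{(1-\delta/2)\Lambda}.$$

The values of $\mathbf J\mathbf z$ on the $n/2$ couples are independent $\mathcal N(0,1/2)$ variables. Each exceeds $u_*$ with probability $e^{-(1+o(1))u_*^2}\ge N^{-1+\delta/3}$. Since $n\ge2N$, the expected number of such couples tends to infinity. By Chebyshev's inequality, w.h.p. at least $\frac n2N^{-1+\delta/3}$ entries of the displayed vector are at most $-1$. Hence w.h.p. $\mathbf x_-\neq0$ and

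$$|\mathbf y|\le C|\mu|\le C\Big(\sqrt n+\frac{\mathbf 1^\top\mathbf x}{|\mathbf x_-|}\Big)\le C\sqrt n\,\Lambda\,N^{1/2-\delta/6}. \tag{12}$$

**Step 4: the vector $\mathbf y$ is almost orthogonal to $\mathcal E$.** Let $\hat{\mathbf y}=\mathbf y/|\mathbf y|$, with $\hat{\mathbf y}=0$ if $\mathbf x_-=0$. Let $\Sigma=\mathbb E\,\hat{\mathbf y}\hat{\mathbf y}^\top$.

Consider any permutation of the pairs that maps couples to couples. Applied to the rows of $\Phi$, it preserves the law of $\Phi$ and permutes $\hat{\mathbf y}$ in the same way. So $\Sigma_{ij}$ depends only on whether $i$ and $j$ are equal, coupled, or neither. Thus $\Sigma$ is a linear combination of $\mathbf I$, $\mathbf J$ and $\mathbf 1\mathbf 1^\top$.

It follows that $\Sigma$ is scalar on $\ker\mathbf J$, of dimension $n/2$, and on $\operatorname{range}\mathbf J\cap\mathbf 1^\perp$, of dimension $n/2-1$. It also vanishes on $\mathbf 1$ and has trace at most 1. Therefore $\|\Sigma\|_{\rm op}\le4/n$, and (10) gives $\mathbb E|\mathbf R^\top\hat{\mathbf y}|^2\le C\Lambda^4/N$. By Markov's inequality, w.h.p.

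$$\sup_{\mathbf q\in\mathcal E}\hat{\mathbf y}^\top\mathbf q=|\mathbf R^\top\hat{\mathbf y}|\le\Lambda^3N^{-1/2}. \tag{13}$$

**Conclusion.** Suppose that (11), (12) and (13) hold, and that a unit vector $\mathbf q\in\mathcal E$ satisfies $\mathbf J\mathbf T\mathbf q\ge0$. Since $\mu\ge\mathbf 1$,

$$\Lambda^{-2}\sqrt n\ \le\ |\mathbf J\mathbf T\mathbf q|_1\ \le\ \mu^\top\mathbf J\mathbf T\mathbf q\ =\ \mathbf y^\top\mathbf q\ \le\ C\sqrt n\,\Lambda^4N^{-\delta/6}.$$

This is false for large $N$. None of the events used depends on $\mathbf r$. $\square$

## A.5 Convergence in the rank-one model

*Proof of Proposition 4.3.* The proof is a small-gain argument (Zames, 1966). Let $\rho$ denote the limit of $p/n$. Write $\|\mathbf x\|=|\mathbf x|/\sqrt n$ and $\psi(\mathbf x)=\frac1S\sum_s(\mathbf M\mathbf x)(s)$. The function $\psi$ is sublinear, and

$$\psi(\mathbf x+a\mathbf 1)=\psi(\mathbf x)+a,\qquad|\psi(\mathbf x)|\le\sqrt A\,\|\mathbf x\| .$$

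Let $\mathbf Q$ be the projection on $\mathbf 1^\perp$. Set $\mathbf K'=\mathbf Q\mathbf K\mathbf Q$, acting on $\mathbf 1^\perp$, and $\mathbf k=\mathbf Q\mathbf K\mathbf 1$. Since $\rho>1+m_A^2$, we can fix $\varepsilon>0$ with

$$\kappa:=(m_A+\varepsilon)\big((\rho-1)^{-1/2}+\varepsilon\big)+\sqrt A\,\varepsilon<1 .$$

**Step 1: three properties of $\Phi$.** The following hold w.h.p.

(a) $\|\mathbf K'^{-1}\mathbf k\|\le(\rho-1)^{-1/2}+\varepsilon$. Indeed, $\mathbf Q\mathbf K\boldsymbol\tau=0$ gives $\mathbf K'^{-1}\mathbf k=-\mathbf Q\boldsymbol\tau/\bar\tau$, where $\bar\tau$ is the mean of $\boldsymbol\tau$. By Lemma 2.1, this vector is distributed as $\sqrt{n/Y}\,\mathbf z^\perp$.

(b) For some $j$ independent of $n$, the space $U=\operatorname{span}(\mathbf k,\mathbf K'\mathbf k,\dots,\mathbf K'^{\,j-1}\mathbf k)$ satisfies, in the norm $\|\cdot\|$,

$$\int_0^\infty\operatorname{dist}(e^{-t\mathbf K'}\mathbf k,U)\,dt\le\varepsilon .$$

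Indeed, by (F1) the spectra of $\mathbf K$ and $\mathbf K'$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\|\mathbf k\|\le\lambda_+$. The distance is at most $\lambda_+$ times the error of the best uniform approximation of $x\mapsto e^{-tx}$ on this interval by polynomials of degree less than $j$. That error is at most $e^{-t\lambda_-}$ and tends to 0 as $j\to\infty$. Dominated convergence gives the claim.

(c) $\psi(\mathbf x)\le(m_A+\varepsilon)\|\mathbf x\|$ for all $\mathbf x\in U$. Indeed, the law of $U$ is invariant under rotations of $\mathbf 1^\perp$. Given its dimension $j'\le j$, it is therefore distributed as the span of $\mathbf Q\mathbf z_1,\dots,\mathbf Q\mathbf z_{j'}$, for independent standard Gaussian vectors $\mathbf z_i$. For a unit vector $w\in\mathbb R^{j'}$, put $\mathbf x_w=\sum_iw_i\mathbf Q\mathbf z_i$. The law of large numbers gives $\psi(\mathbf x_w)\to m_A$ and $\|\mathbf x_w\|\to1$. Both functions of $w$ have Lipschitz constants that are bounded w.h.p., so the convergence is uniform on the sphere.

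**Step 2: the dynamics.** Fix such a $\Phi$, and any $\gamma$, $\mathbf r$ and $\theta_0$. The flow exists for all time because $F$ is Lipschitz. Write

$$\mathbf e=\Phi\theta-\mathbf q^*=a\mathbf 1+\mathbf h\ \text{ with }\mathbf h\perp\mathbf 1,\qquad f=\psi(\mathbf q^*+\mathbf h)-\psi(\mathbf q^*),\qquad u=\gamma f-(1-\gamma)a .$$

The Bellman equation for $\mathbf q^*$ gives $\dot{\mathbf e}=\mathbf K(u\mathbf 1-\mathbf h)$, and hence $\dot{\mathbf h}=-\mathbf K'\mathbf h+u\mathbf k$. Let $\|\cdot\|_T$ be the $L^2$ norm in time over $[0,T]$. Below, $C_0$ denotes constants independent of $T$.

First,

$$\frac d{dt}\,\frac{\mathbf e^\top\mathbf K^{-1}\mathbf e}{2n}=ua-\|\mathbf h\|^2,$$

so $\int_0^Tua\,dt\ge-C_0$. Also $f^2\ge(u+(1-\gamma)a)^2\ge u^2+2(1-\gamma)ua$. Integrating gives

$$\|u\|_T\le\|f\|_T+C_0 . \tag{14}$$

Next, write $\mathbf h_t=e^{-t\mathbf K'}\mathbf h_0+\mathbf h^{(1)}_t+\mathbf h^{(2)}_t$. The last two terms are the projections on $U$ and $U^\perp$ of

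$$\int_0^te^{-(t-t')\mathbf K'}\mathbf k\,u_{t'}\,dt' .$$

Young's convolution inequality, applied in each eigendirection of $\mathbf K'$, bounds the norm of this integral by $\|\mathbf K'^{-1}\mathbf k\|\,\|u\|_T$. The same bound holds for its projection $\mathbf h^{(1)}$. Young's inequality and (b) give $\|\mathbf h^{(2)}\|_T\le\varepsilon\|u\|_T$.

By sublinearity, $|f|\le\max(\psi(\mathbf h),\psi(-\mathbf h))$. Using (c) on $\pm\mathbf h^{(1)}$, the bound $\sqrt A\,\|\cdot\|$ on the other two terms, and then (a), we obtain

$$\|f\|_T\le\kappa\|u\|_T+C_0 . \tag{15}$$

As $\kappa<1$, (14) and (15) show that $u$ and $f$ are square integrable on $[0,\infty)$. So are $\mathbf h$ and $a=(\gamma f-u)/(1-\gamma)$. Thus $\mathbf e$ and $\dot{\mathbf e}$ are both square integrable, which implies $\mathbf e_t\to0$. $\square$

## A.6 Four rooms

*Proof of Proposition 5.1.* The uniform distribution on any couple lies in $\mathcal O$. Hence $g\ge m_{n/2}/\sqrt2\sim\sqrt{\log n}$.

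Conversely, every point of $\mathcal O$ is a circulation, so it is a mixture of uniform distributions on simple directed cycles. There are $O(\sqrt n)$ cycles of length 1, namely the moves into walls, and at most $4^jS$ cycles of length $j$. The mean of $\mathbf z$ over a cycle of length $j$ has variance $1/j$. Therefore

$$\mathbb P(G>u)\le C\sqrt n\,e^{-u^2/2}+S\sum_{j\ge2}4^je^{-ju^2/2}.$$

This tends to 0 for $u=\sqrt{\log n}+1$. Since $\operatorname{Var}G\le1$, we get $g\le\sqrt{\log n}+O(1)$.

For the effective size, delete the edges at the doorways. This decreases $\mathbf L$ in the semidefinite order, and leaves four isolated cells and four square grids. The eigenvalues on each grid are

$$\sin^2\frac{\pi i}{2k}+\sin^2\frac{\pi i'}{2k}\ \ge\ \frac{\max(i,i')^2}{k^2},\qquad0\le i,i'<k .$$

For $j\ge1$, at most $3j$ index pairs have $\max(i,i')=j$. With $h=\min(H,k)$, it follows that

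$$\operatorname{tr}\big[(\mathbf I+H^2\mathbf L)^{-1}\big]\le8+12\sum_{j=1}^{k-1}\frac j{1+h^2j^2/k^2}\le C\,\frac{k^2}{h^2}\,(1+\log h).$$

Together with Lemma 4.2, this gives $c\,h^2/(1+\log h)\le N\le Ch^2$. Hence $\log N\sim2\log h\sim\log\min(H^2,n)$. $\square$
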